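# Optimal Stochastic Optimization of Nonconvex Finite Sums with One Noisy Gradient per Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance reduction speeds up the search for stationary points of a nonconvex finite sum. Its fastest forms evaluate the same function at two points. However, when the data are randomly perturbed, or the components are clients that appear at random, a step may yield only one noisy gradient of a random component. The best known methods then need $O(L\Delta\epsilon^{-2}(n^{2/3}+\sigma^2/\epsilon^2))$ gradients, while the known lower bounds have $\sqrt n$ in place of $n^{2/3}$. In this paper, we show that neither bound is tight. The optimal complexity is

$$n\ln n+\frac{L\Delta}{\epsilon^2}\left(\sqrt n+\sqrt{\frac{n\sigma}{\epsilon}}+\frac{\sigma^2}{\epsilon^2}\right),$$

up to constants and a factor $\ln^{3/2}n$ on the $\sqrt n$ term alone. The algorithm builds its control variates from indices that happen to be drawn twice. The lower bound holds for all randomized algorithms. We also show that a second gradient per sample, even with independent noise, removes the term $\sqrt{n\sigma/\epsilon}$, and we determine the resulting complexity up to constants.

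## 1 Introduction

Many learning problems contain two layers of randomness. Their objective has the form

$$F(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\mathbf E_\xi[f_i(x;\xi)].\tag{1}$$

The index $i$ may be a training sample and $\xi$ a perturbation of it (Bietti & Mairal, 2017; Zheng & Kwok, 2018). In federated learning, $i$ is a client and $\xi$ is a draw from its data (Karimireddy et al., 2020). We allow the $f_i$'s to be nonconvex and arbitrarily different from one another. The goal is an $\epsilon$-stationary point, that is, a point with $\|\nabla F(x)\|\le\epsilon$.

Stochastic gradient descent (Ghadimi & Lan, 2013) pays for the variance of both layers. The variance due to $i$ can be reduced by storing the last gradient of each component, as in SAGA (Defazio et al., 2014). Let $L$ be the smoothness constant, $\Delta$ the initial suboptimality, and $\sigma^2$ the variance due to $\xi$. After initialization, SAGA-type methods use $O(L\Delta\epsilon^{-2}(n^{2/3}+\sigma^2/\epsilon^2))$ gradients (Reddi et al., 2016; Karimireddy et al., 2020; Cheng et al., 2024).

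The known lower bounds treat the two layers separately, and give only $\Omega(L\Delta\epsilon^{-2}(\sqrt n+\sigma^2/\epsilon^2))$ (Fang et al., 2018; Arjevani et al., 2023). Methods that attain $\sqrt n$ use the difference between two gradients of the same function. Such a difference is not directly available when each sampled component returns one gradient with fresh noise. To the best of our knowledge, the optimal complexity in this setting has remained open.

In this paper, we determine it, and find that the two layers interact. The complexity contains a new term of order $L\Delta\sqrt{n\sigma}\,\epsilon^{-5/2}$, which exceeds both known lower bounds when $1\ll\sigma^2/\epsilon^2\ll n^{2/3}$. We propose two algorithms. Tree-SAGA uses two noisy gradients per sample and meets the known lower bounds. Collision SAGA (C-SAGA) uses one gradient per sample and incurs the new term. We then prove that no algorithm with one gradient per sample can avoid this term.

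**Notations.** $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices, $[n]=\{1,\dots,n\}$, and $(u)_+=\max\{u,0\}$. The constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute. So is $C$, whose value may change from line to line. Throughout, $n\ge2$.

## 2 Related Work

### 2.1 Finite Sums with Noisy Gradients

We make the following standard assumptions on problem (1).

**Assumption 1.** For all $x,x'$, $\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(x')\|^2\le L^2\|x-x'\|^2$. Moreover, $F(x_0)-\inf F\le\Delta$.

**Assumption 2.** The stochastic gradient $g_i(x;\xi)$ satisfies $\mathbf E_\xi\, g_i(x;\xi)=\nabla f_i(x)$ and $\mathbf E_\xi\|g_i(x;\xi)-\nabla f_i(x)\|^2\le\sigma^2$.

The problem is accessed through *visits*. At each visit, an index $i$ is drawn uniformly from $[n]$, independently of the past, and is revealed. The algorithm then queries $K$ points, and receives a stochastic gradient of $f_i$ at each. Every query uses a fresh, unobserved seed $\xi$. SGD and SAGA have $K=1$.

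For $K\in\{1,2\}$, let $Q_K$ be the smallest number of visits with which some randomized algorithm finds an $\epsilon$-stationary point with probability at least $2/3$, on every instance satisfying Assumptions 1 and 2 and in every dimension. The parameters $n,L,\Delta,\sigma,\epsilon$ are known. Our lower bounds allow the query points to depend on the revealed index, though our algorithms do not use this freedom.

### 2.2 Variance Reduction

For strongly convex problems, tables of noisy gradients are used in S-MISO (Bietti & Mairal, 2017), in S-SAGA for linear models (Zheng & Kwok, 2018), and by Kulunchakov & Mairal (2020). For nonconvex problems, they are used in SCAFFOLD (Karimireddy et al., 2020) and its momentum variant (Cheng et al., 2024). The top level of our algorithms is a table of this kind.

With exact gradients, the $\sqrt n$ rate is attained by SPIDER (Fang et al., 2018) and PAGE (Li et al., 2021), which build on the recursive estimator of Nguyen et al. (2017). Nested variance reduction (Zhou et al., 2020) attains it up to logarithmic factors. Patel et al. (2022) treat noisy clients that can reuse a seed at two points, and Fort & Moulines (2023) analyze SPIDER with Monte Carlo approximations of the components.

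With fresh seeds, noise accumulates along the recursive estimator. We limit this by nesting the gradient differences in a binary tree, following Zhou et al. (2020) and the private optimization method of Arora et al. (2023).

### 2.3 Lower Bounds

Carmon et al. (2020) construct chains of hidden directions that must be discovered in order. Such chains underlie the $\sqrt n$ bound of Fang et al. (2018) and the $\sigma^2/\epsilon^2$ bound of Arjevani et al. (2023). The case of exact gradients and individually smooth components is addressed in the recent preprint *Dense Weak Hiding* (2026). Our construction also starts from a chain, but hides each direction behind offsets that differ between components and drift at many scales.

## 3 Variance Reduction with Noisy Visits

Let

$$\delta=\epsilon/24,\qquad T=\lceil L\Delta/\delta^2\rceil,\qquad r=\max\{1,\lceil\sigma/\delta\rceil\},$$

so that $\sigma\le r\delta$. As in SPIDER, both algorithms take normalized steps

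$$x_{t+1}=x_t-\frac\delta L\frac{v_t}{\|v_t\|},\tag{2}$$

where $v_t$ estimates $\nabla F(x_t)$, and $x_{t+1}=x_t$ if $v_t=0$. The output $\hat x$ is drawn uniformly from $x_0,\dots,x_{T-1}$. Write $e_t=v_t-\nabla F(x_t)$. By Assumption 1, we always have

$$\frac1n\sum_i\|\nabla f_i(x_t)-\nabla f_i(x_u)\|^2\le(t-u)^2\delta^2.\tag{3}$$

### 3.1 Exploiting Repeated Indices

When the noise is large, several gradients per component are needed. We therefore fix a multiple $N$ of $n$, and attach to each visit an independent uniform tag in $[N/n]$. The pair $\ell=(\text{index},\text{tag})$ is called its *label*, and $f_\ell$ is the corresponding component. Averages over the $N$ labels equal averages over the $n$ components.

For $\pi\le3/4$, the procedure $\mathrm{Sweep}(x,\pi)$ makes a Poisson number of visits with mean $N\ln\frac1{1-\pi}\le2\pi N$, and queries $x$ at each. It returns the set $S$ of labels seen and the first answer $g_\ell$ for each $\ell\in S$. By Poisson splitting, the labels belong to $S$ independently, each with probability $\pi$.

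Both algorithms keep a table $\{c_\ell\}$. To initialize it, we query $x_0$ until every component has been visited, and set $c_\ell$ to the first answer from the component of $\ell$. This takes at most $n(1+\ln n)$ visits in expectation. A *refresh* at iteration $t$ calls $\mathrm{Sweep}(x_t,3/4)$, forms the SAGA estimator

$$v_t=\frac1N\sum_\ell c_\ell+\frac4{3N}\sum_{\ell\in S}(g_\ell-c_\ell),\tag{4}$$

and then sets $c_\ell\leftarrow g_\ell$ for $\ell\in S$.

**Proposition 1.** *Suppose that $N\ge r^2$, and that refreshes take place at the multiples of an integer $q\le2\sqrt N$. Then $\mathbf E\|e_t\|^2\le27\delta^2$ at every refresh.*

#### 3.1.1 Tree-SAGA

Consider first $K=2$. Let $N=n\lceil r^2/n\rceil$ and $q_j=2^j$, and let $J$ be the smallest integer with $q_J\ge\sqrt N$. The *level* of $t$ is the largest $j\le J$ such that $q_j$ divides $t$. An iteration of level $j<J$ corrects the estimate made $q_j$ iterations earlier, using

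$$m_j=\left\lceil q_j^{3/2}N^{1/4}+r^2q_j^{1/2}\right\rceil$$

visits. The first term controls the drift in (3), and its cost is concentrated at the highest levels. The second controls the noise, and its cost is concentrated at the lowest levels. This is why the two costs add.

> **Algorithm 1: Tree-SAGA.**
>
> Initialize the table. For $t=0,\dots,T-1$:
>
> 1. If $t$ has level $J$, obtain $v_t$ by a refresh.
> 2. If $t$ has level $j<J$, make $m_j$ visits and query both $x_t$ and $x_{t-q_j}$ at each. Set $v_t$ to $v_{t-q_j}$ plus the average of the differences $g_i(x_t;\xi)-g_i(x_{t-q_j};\xi')$.
> 3. Update $x_{t+1}$ by (2).

**Proposition 2.** *For Tree-SAGA, $\mathbf E\|e_t\|^2\le38\delta^2$ for all $t$.*

#### 3.1.2 Collision SAGA (C-SAGA)

With $K=1$, a gradient difference is available only when a label is seen at both points. Two sweeps with probability $\pi$ share $\pi^2N$ labels on average. Over a distance of $q\ge r$ iterations, about $q^2$ differences are needed, and these cost about $q\sqrt N$ visits. Hence, collisions are affordable at the levels with $q\ge r$.

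At shorter distances, the noise still requires about $r^2$ differences, and two new sweeps would cost $r\sqrt N$ visits per iteration. Instead, we call the multiples of $r$ *anchors*, and let all iterations following an anchor share one partial table built there. Set

$$a=\min\{r,T\},\qquad N=n\left\lceil\frac{4ar^2}n\right\rceil,\qquad p=r\sqrt{\frac aN}\le\frac12,\qquad\pi=\frac pa .$$

At anchor $u$, the call $\mathrm{Sweep}(x_u,p)$ gives a set $A$ with answers $\hat g_\ell$. At iteration $t=u+k$, where $1\le k<a$, the call $\mathrm{Sweep}(x_t,\pi)$ gives a set $S$ with answers $g_\ell$. The labels in $A\cap S$ are said to be *matched*.

Sharing the table makes $x_t$ depend on $A$, so $A$ can no longer be treated as a fresh sample. However, the iterates depend on $A$ only through the earlier matches. We therefore use inverse probability weights (Horvitz & Thompson, 1952) that are conditional on these matches. Let $U_k$ be the set of labels matched at iterations $u+1,\dots,u+k-1$, and define

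$$D_t=\frac1N\sum_{\ell\in A\cap S}\frac{g_\ell-\hat g_\ell}{\omega_{\ell,k}},\qquad
\omega_{\ell,k}=\begin{cases}\pi,&\ell\in U_k,\\[2pt] \pi\,\dfrac{p(1-\pi)^{k-1}}{1-p+p(1-\pi)^{k-1}},&\ell\notin U_k.\end{cases}\tag{5}$$

**Proposition 3.** $\mathbf E\|D_t-(\nabla F(x_t)-\nabla F(x_u))\|^2\le11\delta^2$.

The anchors are arranged in a tree. Let $q_j=r2^j$, and let $J\ge1$ be the smallest integer with $q_J\ge\sqrt N$. Define the level of an anchor as before, and put $\pi_j=\min\{1/2,\;q_j\sqrt{J/N}\}$.

> **Algorithm 2: Collision SAGA (C-SAGA).**
>
> Initialize the table. For $t=0,\dots,T-1$:
>
> 1. If $t$ is an anchor of level $J$, obtain $v_t$ by a refresh.
> 2. If $t$ is an anchor of level $j<J$, call $\mathrm{Sweep}(x_t,\pi_j)$ and $\mathrm{Sweep}(x_{t-q_j},\pi_j)$, with results $(S,g)$ and $(S',g')$. Set
> $$v_t=v_{t-q_j}+\frac1{N\pi_j^2}\sum_{\ell\in S\cap S'}(g_\ell-g'_\ell).$$
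> 3. If $t$ is an anchor, replace the partial table by a new $\mathrm{Sweep}(x_t,p)$. Otherwise, call $\mathrm{Sweep}(x_t,\pi)$ and set $v_t=v_u+D_t$, where $u$ is the last anchor.
> 4. Update $x_{t+1}$ by (2).

**Proposition 4.** *For C-SAGA, $\mathbf E\|e_t\|\le11\delta$ for all $t$.*

### 3.2 Convergence Analysis

In this section, Assumptions 1 and 2 hold and $\epsilon^2\le L\Delta$. All proofs are in the appendix.

**Theorem 1.** *The output of Tree-SAGA satisfies $\mathbf E\|\nabla F(\hat x)\|\le\epsilon$. Its expected number of visits is*

$$O\left(n\ln n+\frac{L\Delta}{\epsilon^2}\left(\sqrt n+\frac{\sigma^2}{\epsilon^2}\right)\right).$$

**Theorem 2.** *The output of C-SAGA satisfies $\mathbf E\|\nabla F(\hat x)\|\le\epsilon$. Its expected number of visits is*

$$O\left(n\ln n+\frac{L\Delta}{\epsilon^2}\left(\sqrt n\ln^{3/2}n+\sqrt{\frac{n\sigma}\epsilon}+\frac{\sigma^2}{\epsilon^2}\right)\right).$$

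These bounds also apply to $Q_2$ and $Q_1$, respectively. It suffices to run the algorithm with accuracy $\epsilon/6$, stop it at six times the bound on its expected number of visits, and apply Markov's inequality twice.

**Remark 1.** The visits within an iteration can be made in parallel. Suppose that a communication round consists of $P$ independent visits, each allowing $K\ge2$ gradients. Averaging $\lfloor K/2\rfloor$ answers at each point, Tree-SAGA needs

$$O\left(\frac{n\ln n}P+\frac{L\Delta}{\epsilon^2}\left(1+\frac{\sqrt n}P+\frac{\sigma^2}{PK\epsilon^2}\right)\right)$$

rounds in expectation. The corresponding bound of Cheng et al. (2024), for $P$ distinct clients per round, has $n^{2/3}/P$ in place of $\sqrt n/P$.

## 4 Optimality

The following theorem shows that the extra term in Theorem 2 is necessary.

**Theorem 3.** *There is an absolute constant $c_0>0$ such that, for all $n\ge2$, $\sigma\ge0$ and $\epsilon^2\le c_0L\Delta$,*

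$$Q_1=\Omega\left(n\ln n+\frac{L\Delta}{\epsilon^2}\left(\sqrt n+\sqrt{\frac{n\sigma}\epsilon}+\frac{\sigma^2}{\epsilon^2}\right)\right).$$

*This holds even when every $f_i$ is $L$-smooth and the noise is additive and Gaussian.*

The hard instance has a chain of hidden vectors, together with a coordinate $\tau$ that measures the position along the chain. Until the $t$th vector has been found, it can be observed only near $\tau=t$, and only in a small set of coordinates shared by all the vectors. In these coordinates, each component adds a random offset that drifts with $\tau$. A visit is informative mainly when that offset has already been measured at a nearby position.

Informally, let $R=\max\{1,\sigma/\epsilon\}$, and suppose that $b$ visits are spent per vector. About a fraction $bR/n$ of the components have been measured within distance $R$, and a visit to one of them carries information of order $1/R^2$. Finding a vector then requires $b\cdot(bR/n)\cdot R^{-2}\gtrsim1$, that is, $b\gtrsim\sqrt{nR}$.

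For two gradients per visit, we have the following.

**Theorem 4.** *Under the conditions of Theorem 3 on $n,\sigma,\epsilon$,*

$$Q_2=\Omega\left(n\ln n+\frac{L\Delta}{\epsilon^2}\left(\sqrt n+\frac{\sigma^2}{\epsilon^2}\right)\right).$$

**Corollary 1.** *Let $\epsilon^2\le c_0L\Delta$. Tree-SAGA is optimal for $K=2$ up to a constant. C-SAGA is optimal for $K=1$ up to a constant when $\sigma/\epsilon\ge\ln^3n$, and up to $O(\ln^{3/2}n)$ otherwise.*

Table 1 summarizes the results. For example, when $\sigma^2/\epsilon^2=\sqrt n$, the earlier upper bound is of order $n^{2/3}$. The optimal order is $n^{5/8}$ with one gradient per visit, and $n^{1/2}$ with two.

**Table 1.** Number of visits in units of $L\Delta/\epsilon^2$. Constants and initialization are omitted.

| | $K$ | visits |
|---|---|---|
| SAGA-type methods | 1 | $n^{2/3}+\sigma^2/\epsilon^2$ |
| earlier lower bounds | 1, 2 | $\sqrt n+\sigma^2/\epsilon^2$ |
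| Tree-SAGA | 2 | $\sqrt n+\sigma^2/\epsilon^2$ |
| C-SAGA | 1 | $\sqrt n\ln^{3/2}n+\sqrt{n\sigma/\epsilon}+\sigma^2/\epsilon^2$ |
| lower bound (Theorem 3) | 1 | $\sqrt n+\sqrt{n\sigma/\epsilon}+\sigma^2/\epsilon^2$ |

## 5 Conclusion

In this paper, we determined the complexity of finding stationary points of a finite sum from noisy gradients of randomly drawn components. With two gradients per visit, the costs of the finite sum and of the noise add. With one, they also produce a term of order $\sqrt{n\sigma}\,\epsilon^{-5/2}$, which is attained by exploiting repeated indices. The remaining gap is the factor $\ln^{3/2}n$ for one gradient per visit and very small noise.

## Appendix A: Proofs

We repeatedly use the following fact. Let $I_\ell\sim\mathrm{Bernoulli}(\omega_\ell)$ and random vectors $Y_\ell$ all be independent, and let $X=\frac1N\sum_\ell I_\ell Y_\ell/\omega_\ell$. Since the variances of the summands add,

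$$\mathbf EX=\frac1N\sum_\ell\mathbf EY_\ell,\qquad\mathbf E\|X-\mathbf EX\|^2\le\frac1{N^2}\sum_\ell\frac{\mathbf E\|Y_\ell\|^2}{\omega_\ell}.\tag{6}$$

### A.1 Proof of Proposition 1

Let $V_k=\mathbf E\frac1N\sum_\ell\|\nabla f_\ell(x_{kq})-c_\ell\|^2$, evaluated just before the refresh at iteration $kq$. Then $V_0\le\sigma^2$. The sweep is independent of the past, so just after the refresh the same quantity is at most $V_k/4+3\sigma^2/4$. By (3),

$$V_{k+1}\le2\left(\frac{V_k}4+\frac{3\sigma^2}4\right)+2q^2\delta^2.$$

Induction gives $V_k\le3\sigma^2+4q^2\delta^2$. Applying (6) to (4), conditionally on the past, we obtain

$$\mathbf E\|e_{kq}\|^2\le\frac4{3N}(V_k+\sigma^2)\le\frac{16}{3N}(r^2+q^2)\delta^2\le\frac{80}3\delta^2.\qquad\blacksquare$$

### A.2 Proof of Proposition 2

If $t$ has level $j<J$, then $t-q_j$ has a strictly higher level. Following these links from $t$ therefore reaches a refresh, and uses each level at most once.

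The correction at a link of level $j$ is unbiased given its past. By (3), its variance is at most $(q_j^2+2r^2)\delta^2/m_j$. The errors along the links are thus orthogonal to each other and to the error at the refresh. As $q_{J-1}<\sqrt N$, Proposition 1 applies, and

$$\mathbf E\|e_t\|^2\le27\delta^2+\delta^2\sum_{j<J}\left(\frac{q_j^{1/2}}{N^{1/4}}+\frac2{q_j^{1/2}}\right)\le\left(27+\frac3{1-2^{-1/2}}\right)\delta^2\le38\delta^2.\qquad\blacksquare$$

### A.3 Proof of Proposition 3

Condition on everything that precedes the construction of the partial table at $u$. This fixes $x_u$, $v_u$ and $x_{u+1}$.

The table and the subsequent sweeps can be generated from mutually independent variables. For each label $\ell$, take $A_\ell\sim\mathrm{Bernoulli}(p)$, variables $B_{\ell,k}\sim\mathrm{Bernoulli}(\pi)$ for $k\ge1$, and seeds $\xi_{\ell,k}$ for $k\ge0$. Define

$$\hat g_\ell=g_\ell(x_u;\xi_{\ell,0}),\qquad\zeta_\ell=\hat g_\ell-\nabla f_\ell(x_u),\qquad g_{\ell,k}=g_\ell(x_{u+k};\xi_{\ell,k}),$$

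whether or not these vectors are observed. Label $\ell$ is matched at step $k$ when $A_\ell B_{\ell,k}=1$.

The *record* of $\ell$ before step $k$ consists of the products $A_\ell B_{\ell,k'}$ and the seeds $\xi_{\ell,k'}$ for $1\le k'<k$, together with $\xi_{\ell,0}$ if $\ell\in U_k$. Let $\mathcal G_k$ be generated by all the records. Since (5) uses only matched labels, induction shows that $x_{u+k}$ is $\mathcal G_k$-measurable.

Each record is a function of the variables of its own label, and which seeds it contains is determined by the recorded products. Hence, given $\mathcal G_k$, the labels remain independent. The unrecorded seeds also keep their law and remain independent of the Bernoulli variables. By Bayes' rule,

$$\Pr(A_\ell B_{\ell,k}=1\mid\mathcal G_k)=\omega_{\ell,k}\ge\pi p(1-\pi)^{k-1}\ge\frac{\pi p}2,$$

where the last step uses $k\pi\le a\pi=p\le1/2$.

We can now apply (6) given $\mathcal G_k$. With $t=u+k$,

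$$\mathbf E[D_t\mid\mathcal G_k]=\nabla F(x_t)-\nabla F(x_u)-\frac1N\sum_{\ell\in U_k}\zeta_\ell .$$

The set $U_k$ depends only on the Bernoulli variables, so it is independent of the centered, independent vectors $\zeta_\ell$. The last term therefore has second moment at most $\sigma^2/N\le\delta^2$.

By (3) and $k<r$,

$$\frac1N\sum_\ell\mathbf E\|g_{\ell,k}-\hat g_\ell\|^2\le\sigma^2+2r^2\delta^2+2\sigma^2\le5r^2\delta^2.$$

As $N\pi p=r^2$, (6) bounds the expected conditional variance of $D_t$ by $10\delta^2$. Adding the two contributions proves the claim. $\blacksquare$

### A.4 Proof of Proposition 4

In step 2 of Algorithm 2, both sweeps are fresh, and the labels belong to $S\cap S'$ independently with probability $\pi_j^2$. By (3), (6) and $\sigma\le q_j\delta$, the correction is unbiased given the past, with variance at most

$$\frac{3q_j^2\delta^2}{N\pi_j^2}\le\left(\frac3J+\frac{12q_j^2}N\right)\delta^2.$$

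Moreover, $\sum_{j<J}q_j^2\le4N/3$. The argument of Section A.2 then gives $\mathbf E\|e_u\|^2\le(27+3+16)\delta^2$ at every anchor $u$. By Proposition 3, every $t$ satisfies $\mathbf E\|e_t\|\le(\sqrt{46}+\sqrt{11})\delta\le11\delta$. $\blacksquare$

### A.5 Proof of Theorems 1 and 2

Assumption 1 implies that $F$ is $L$-smooth. When $v_t\ne0$, we have $\langle\nabla F(x_t),v_t/\|v_t\|\rangle\ge\|\nabla F(x_t)\|-2\|e_t\|$. Hence,

$$F(x_{t+1})\le F(x_t)-\frac\delta L\left(\|\nabla F(x_t)\|-2\|e_t\|-\frac\delta2\right).$$

This also holds when $v_t=0$. Summing over $t$ and using Proposition 2 or 4,

$$\mathbf E\|\nabla F(\hat x)\|\le\frac{L\Delta}{\delta T}+22\delta+\frac\delta2\le\epsilon.$$

It remains to count the expected visits. In both algorithms, initialization costs $O(n\ln n)$. There are at most $1+T/\sqrt N$ refreshes, costing $O(N+T\sqrt N)$ in total. At most $T/q_j$ iterations have level $j<J$.

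*Tree-SAGA.* The levels below $J$ cost at most

$$T\sum_{j<J}\frac{m_j}{q_j}\le T\sum_{j<J}\left(q_j^{1/2}N^{1/4}+r^2q_j^{-1/2}+q_j^{-1}\right)=O\big(T(\sqrt N+r^2)\big).$$

Theorem 1 follows from $N\le n+r^2$, $r\le1+\sigma/\delta$ and $T=O(L\Delta/\epsilon^2)$.

*C-SAGA.* Here $N\le n+4ar^2$, so $N\le n+4Tr^2$ and $N\le n+4r^3$. As $J\le\log_2N$, step 2 costs at most

$$\sum_{j<J}\frac T{q_j}\,4\pi_jN\le4TJ^{3/2}\sqrt N=O\big(T(\sqrt n\ln^{3/2}n+r^2)\big).$$

There are at most $2T/a$ anchors. Thus, step 3 costs at most

$$6T\pi N=6Tr\sqrt{N/a}\le6Tr\sqrt{n/a}+12Tr^2.$$

If $a=r$, then $Tr\sqrt{n/a}=T\sqrt{nr}$. If $a=T$, then $Tr\sqrt{n/a}=r\sqrt{nT}\le n+Tr^2$. Adding the costs proves Theorem 2. $\blacksquare$

### A.6 Proof of Theorem 3

We first work at unit scale, with an even chain length $H\ge8$ and noise variance $s\ge0$. The notation in this proof is independent of that of Section 3. The block dimension $k$ is taken sufficiently large, and no constant depends on it.

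#### The objective

Fix a nondecreasing $C^\infty$ function $\Psi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. On any Euclidean space, define

$$\chi(v)=1-\Psi(\|v\|/2),\qquad\rho(v)=\chi(v/7)\,v.$$

Thus, $\chi(v)=1$ for $\|v\|\le1$ and $\chi(v)=0$ for $\|v\|\ge2$. The map $\rho$ is the identity for $\|v\|\le7$, vanishes for $\|v\|\ge14$, and satisfies $\|\rho\|\le14$. The first two derivatives of $\chi$ and $\rho$ are bounded independently of the dimension. Define the *link*

$$\Lambda(u,v)=\Psi(u)(v+14)+\Psi(v)(u+14).$$

It is symmetric. On $[-14,14]^2$, it is nonnegative and satisfies $\partial_v\Lambda(u,v)\ge\Psi(u)\ge0$.

Write $x=(\tau,y,z_1,\dots,z_H)$, where $\tau\in\mathbb R$ and $y=(y_0,\dots,y_4)$. The vectors $y_0,\dots,y_4,z_1,\dots,z_H\in\mathbb R^k$ are called *blocks*. Let $\bar x=(\tau,y)\in\mathbb R^D$, where $D=5k+1$.

Draw $\theta_1,\dots,\theta_H$ independently and uniformly from $\{\pm k^{-1/2}\}^k$. For $t\in[H]$, put

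$$\alpha_t=\langle\theta_t,\rho(y)_{t\bmod5}\rangle,\qquad\beta_t=\langle\theta_t,\rho(z_t)\rangle.$$

Set $\alpha_0=1$, and $\beta_t=1$ for all integers $t\le0$. We say that $x$ *hits* $t\in[H]$ if $\max\{\alpha_t,\beta_t\}>1/2$. By Hoeffding's inequality,

$$\Pr(x\text{ hits }t)\le2e^{-k/1568}\quad\text{whenever }x\text{ is independent of }\theta_t.\tag{7}$$

Let $S_t(\tau)=\int_0^\tau\chi(2(\tau'-t))\,d\tau'$, so that $|S_t|\le2$, and $S_t\ge0$ for $t\ge1$. Define

$$W(x)=\sum_{t=1}^H\chi(\tau-t)\big[\Lambda(\alpha_{t-1},\alpha_t)+\Lambda(\alpha_t,\beta_t)\big],$$

$$F(x)=C_1\tau-C_2\sum_{t\le H}\Psi(\beta_t)S_t(\tau)-W(x)+C_3\sum_{\text{blocks }w}(\|w\|-2)_+^2.\tag{8}$$

The sum over the integers $t\le H$ is locally finite. At most four terms of $W$ are nonzero at any point, so $W$ and its first two derivatives are bounded by an absolute constant $C_0$. Set $C_1=C_0+2$ and $C_2=C_1+C_0+2$. The gradient of the first three terms of (8) with respect to any one block has norm at most an absolute constant $C_4$. Set $C_3=C_4+1$ and $\epsilon_0=1/(4C_2)$.

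**Lemma 1.** *The function $F$ is $C$-smooth, and $F(0)-\inf F\le CH$. If $\|\nabla F(x)\|\le\epsilon_0$, then $x$ hits $H$.*

*Proof.* Consider the Hessian of the second term of (8). Its $z$-part is block diagonal with bounded blocks, and at most two values of $t$ contribute to the entries involving $\tau$. The penalty term is $2C_3$-smooth. This proves smoothness.

For $\tau\ge0$, the first two terms of (8) sum to at least $-2C_2(H+1)$. For $\tau<0$, they sum to at least $(C_2-C_1)|\tau|\ge0$. Since $F(0)\le0$ and $W\le C_0$, the bound on the gap follows.

Now let $\|\nabla F(x)\|\le\epsilon_0$. A block of norm at least $3$ would have a gradient of norm at least $2C_3-C_4>1$. Hence, all blocks have norm less than $3$, so $\|y\|<7$ and $\rho$ acts as the identity near $x$.

We claim the following propagation rule.

(P) *Suppose that a link joins $u$ to a nonconstant variable $v\in\{\alpha_t,\beta_t\}$, that its weight in $W$ equals $1$, and that $\Psi(u)\ge1/(2C_2)$. Then $v>1$.*

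Let $w$ be the block with $v=\langle\theta_t,w\rangle$. The variable $\alpha_t$ occurs with nonzero weight only for $\tau\in(t-2,t+3)$, and these intervals are disjoint for distinct indices that agree modulo $5$. Thus, at the present $\tau$, the function $F$ depends locally on $w$ only through $v$ and the penalty. Every term other than the penalty is nonincreasing in $v$. Therefore,

$$\nabla_wF=-\lambda\theta_t+\mu w,\qquad\lambda\ge\frac1{2C_2},\quad\mu\ge0,$$

where $\mu=0$ unless $\|w\|>2$. If $v\le1$, then either $\mu=0$ or the angle between $\theta_t$ and $w$ is at least $60^\circ$. In both cases, $\|\nabla_wF\|\ge\lambda\sqrt3/2>\epsilon_0$. This proves (P).

Let $\Sigma=\sum_{t\le H}\Psi(\beta_t)\chi(2(\tau-t))$. From $\partial_\tau F=C_1-C_2\Sigma-\partial_\tau W$ and $|\partial_\tau F|\le1$, we obtain

$$1/C_2\le\Sigma<1.$$

Let $I$ be the set of integers $t$ with $|\tau-t|<1$. It consists of one integer or two consecutive integers. By the lower bound on $\Sigma$, some $t\in I$ with $t\le H$ has $\Psi(\beta_t)\ge1/(2C_2)$.

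All links in the terms of $W$ indexed by $I$ have weight $1$. If $t\ge1$, (P) gives $\alpha_t>1$. It then gives $\alpha_{t'}>1$ and $\beta_{t'}>1$ for every $t'\in I\cap[H]$. If $t\le0$, the only possible element of $I\cap[H]$ is $1$, and the same conclusion follows from $\alpha_0=1$. Hence, $\beta_{t'}\ge1$ for all $t'\in I$ with $t'\le H$.

An integer $t^*$ nearest to $\tau$ belongs to $I$ and has $\chi(2(\tau-t^*))=1$. Since $\Sigma<1$, we must have $t^*>H$. Thus, $I=\{H,H+1\}$ and $\beta_H\ge1$. $\blacksquare$

Let $F_t$ be obtained from $F$ by replacing $\Psi(\alpha_{t'})$ and $\Psi(\beta_{t'})$ with $0$ for all $t'\ge t$. If $x$ hits no $t'\ge t$, then $\nabla F_t(x)=\nabla F(x)$.

The function $F_t$ involves only $\theta_1,\dots,\theta_t$. It involves $\theta_t$ only through the term $-\chi(\tau-t)\Psi(\alpha_{t-1})\alpha_t$, whose gradient we call the *signal* $d_t(x)$. The signal is supported on the coordinates $\bar x$, and

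$$\|d_t(x)\|\le C,\qquad d_t(x)=0\ \text{ unless }\ \|\bar x-(t,0)\|<15.\tag{9}$$

#### The components

Let $R=\max\{1,\sqrt s\}$. For $j=0,\dots,J$, define the radii and amplitudes

$$R_j=30R\cdot16^j,\qquad A_j=R\cdot8^j,$$

where $J\ge0$ is the smallest integer with $A_J^2\ge nR$. The *centers* of level $j$ are the points $(lR_j,0)\in\mathbb R^D$ for $l=0,\dots,\lceil H/R_j\rceil$. Let $c_j(t)$ be a center of level $j$ nearest to $(t,0)$.

Partition $[n]$ into *groups* of size two, with one group of size three if $n$ is odd. Assign the coefficients $\gamma_i=1,-1$ within each pair, and $1,1,-2$ within the triple. For each group $G$, level $j$ and center $c$ of that level, draw an independent *mask* $\eta_{G,j,c}\sim\mathcal N(0,A_j^2I_D/D)$. For $i\in G$, define

$$f_i(x)=F(x)+\gamma_i\sum_{j,c}\langle\eta_{G,j,c},\bar x-c\rangle\,\chi\!\left(\frac{\bar x-c}{R_j}\right).\tag{10}$$

The coefficients in each group sum to zero, so $\frac1n\sum_if_i=F$. The oracle returns $\nabla f_i(x)$ plus independent $\mathcal N(0,sI_D/D)$ noise in the coordinates $\bar x$.

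The gradient of the summand $(j,c)$ in (10) has the form $M_{j,c}(x)\eta_{G,j,c}$, with $\|M_{j,c}(x)\|\le C$. This matrix is the identity when $\|\bar x-c\|\le R_j$, and zero when $\|\bar x-c\|\ge2R_j$. Since $15+R_j/2\le R_j$, (9) gives

$$M_{j,c_j(t)}(x)\,d_t(x)=d_t(x)\quad\text{for all }x.\tag{11}$$

The Hessian of the same summand has norm at most $C\|\eta_{G,j,c}\|/R_j$, and at most four centers per level contribute at any point. Call the instance *valid* if every mask of level $j$ has norm at most $2A_j$, for all $j$. As $\sum_jA_j/R_j\le1$, every $f_i$ in a valid instance is $L_0$-smooth for an absolute constant $L_0$. By Gaussian concentration, each mask violates its bound with probability at most $e^{-D/2}$. For large $k$, the instance is therefore valid with probability at least $0.99$.

#### The stages

Consider an algorithm that makes $Q$ visits, and fix its internal randomness. Extend it arbitrarily to transcripts that cannot arise from valid instances. Treat its output as query $Q+1$, and let it query $0$ afterwards. For a small absolute constant $c_1>0$, put

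$$b=\max\left\{1,\left\lfloor c_1\max\{\sqrt{nR},\,s\}\right\rfloor\right\}.$$

We run the algorithm in a game with stages $t=1,3,\dots,H-1$. A query in stage $t$ is *final* if it hits $t$ or is the $b$th query of the stage. A nonfinal query is answered with $F_t$ in place of $F$ in (10). The final query is answered with $F_{t+1}$ in place of $F$, and ends the stage. A stage is *short* if it has fewer than $b$ queries.

The queries of stage $t$ are independent of $\theta_{t'}$ for $t'>t$. An *accident* occurs if one of them hits such a $t'$. By (7), the probability of an accident in any stage is at most $2H^2be^{-k/1568}\le0.01$ for large $k$. If there is no accident, all answers in the game agree with those of the true oracle, and no query in the game hits $H$.

A query at $x$ to a member of $G$ *touches* the mask $\eta_{G,j,c}$ if $\|\bar x-c\|<2R_j$. Its answer depends on no other masks. Let $\mathcal H_t$ consist of the transcript before stage $t$, the masks touched before stage $t$, and $\theta_1,\dots,\theta_{t-1}$. A mask can be drawn at the moment it is first touched. Hence, given $\mathcal H_t$, the vector $\theta_t$, the untouched masks, and the future indices and noises are independent and have their original laws.

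Say that $G$ is *known at level $j$* if $\eta_{G,j,c_j(t)}$ was touched before stage $t$. We classify the $b$ visits starting with the first visit of stage $t$, and give the $m$th a weight $\kappa_m$.

- The visit is *exposed* if its group is known at level $0$, or has occurred earlier among these visits. In this case, $\kappa_m=R^{-2}$.
- Otherwise, its *depth* is the largest $j\le J$ such that its group is known at none of the levels $0,\dots,j$. In this case, $\kappa_m=A_j^{-2}$.

The weights depend only on $\mathcal H_t$ and on the $b$ indices $i_1,\dots,i_b$ of these visits.

**Lemma 2.** *For large $k$, and with $b/s=\infty$ when $s=0$,*

$$\Pr(\text{stage }t\text{ is short}\mid\mathcal H_t,i_1,\dots,i_b)\le0.01+C\min\left\{\sum_{m=1}^b\kappa_m,\ \frac bs\right\}.$$

*Proof.* All laws below are conditional on $\mathcal H_t$ and the indices. Let $P$ be the joint law of $\theta_t$ and the transcript when all $b$ queries $x_1,\dots,x_b$ are answered using $F_t$. Let $P_0$ be the corresponding law when the signal $d_t$ is removed from every answer. Let $E$ be the event that one of these queries hits $t$.

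The stage is short with probability at most $P(E)$. Under $P_0$, the queries are independent of $\theta_t$, so (7) gives $P_0(E)\le2be^{-k/1568}\le e^{-k/3136}$ for large $k$. By data processing, $P(E)\ln(1/P_0(E))\le\mathrm{KL}(P\|P_0)+\ln2$. Since $D\le6k$, for large $k$ we obtain

$$P(E)\le0.01+\frac CD\,\mathrm{KL}(P\|P_0).\tag{12}$$

Given $\theta_t$ and all the masks, the signal shifts the mean of each Gaussian answer by at most $C$. Thus, $\mathrm{KL}(P\|P_0)\le CDb/s$, which proves the second bound.

The first bound is trivial if $s<1$ and some visit is exposed, because that visit has weight $1$. In all other cases, we assign a Gaussian vector $Z_m$ to each visit. For an exposed visit, $Z_m$ is its oracle noise. For a visit of depth $j$ to the group $G$, it is the mask $\eta_{G,j,c_j(t)}$.

Unexposed visits have distinct groups, and each is the first visit to its group in the stage. Hence, the $Z_m$'s are independent, $Z_m\sim\mathcal N(0,I_D/(D\kappa_m))$, and $Z_m$ affects none of the first $m-1$ answers. Condition on $\theta_t$ and on all other masks and noises, which have the same law in both experiments.

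In the experiment with the signal, define shifts $u_m$ as follows.

- If visit $m$ is unexposed, let $u_m=d_t(x_m)/\gamma_{i_m}$.
- If visit $m$ is exposed and its group had an unexposed visit $m'<m$ of depth $j$, let $u_m=d_t(x_m)-\gamma_{i_m}M_{j,c_j(t)}(x_m)u_{m'}$.
- For any other exposed visit, let $u_m=d_t(x_m)$.

Put $Z'_m=Z_m+u_m$. By (11) and induction on $m$, the transcript generated from $Z$ with the signal equals the transcript generated from $Z'$ without it. In particular, $u_m$ is a function of $Z'_1,\dots,Z'_{m-1}$. Given these vectors, $Z'_m$ is Gaussian with mean $u_m$ and the same covariance as $Z_m$. Moreover, $\|u_m\|\le C$ by (9). Data processing and the chain rule yield

$$\mathrm{KL}(P\|P_0)\le\sum_m\frac{D\kappa_m}2\,\mathbf E\|u_m\|^2\le CD\sum_m\kappa_m.$$

Substituting this into (12) completes the proof. $\blacksquare$

#### Counting the short stages

Let $U_j(t)$ be the number of queries before stage $t$ with $\|\bar x-c_j(t)\|<2R_j$. At most $U_j(t)$ groups are known at level $j$. Each group has at most three members, and the new indices are uniform. A visit of depth $j<J$ belongs to a group that is known at level $j+1$. Therefore,

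$$\mathbf E\left[\sum_m\kappa_m\,\Big|\,\mathcal H_t\right]\le b\left(\frac{3(U_0(t)+b)}{nR^2}+\sum_{j<J}\frac{3U_{j+1}(t)}{nA_j^2}+\frac1{A_J^2}\right).\tag{13}$$

A query is counted in $U_j(t)$ only if $|\tau-t|<5R_j/2$, which holds for at most $6R_j$ values of $t$. The game has at most $Hb$ queries, so $\sum_tU_j(t)\le6R_jHb$. Also,

$$\frac{R_0}{R^2}=\frac{30}R,\qquad\frac{R_{j+1}}{A_j^2}=\frac{480}R\,4^{-j},\qquad\frac1{A_J^2}\le\frac1{nR}.$$

Thus, the average of (13) over the $H/2$ stages is at most $Cb^2/(nR)$. By Lemma 2, the expected fraction of short stages is at most

$$0.01+C\min\left\{\frac{b^2}{nR},\frac bs\right\}.$$

If $b\ge2$, this is at most $0.02$ when $c_1$ is small enough. If $b=1$, no stage is short. By Markov's inequality, with probability at least $0.96$, at most half of the stages are short. The game then has at least $Hb/4$ queries.

Suppose that $Q\le Hb/8$, so that $Q+1\le Hb/4$. With probability at least $0.95$, there is no accident and the output is a query of the game. By Lemma 1, it is then not $\epsilon_0$-stationary. Averaging over the internal randomness, some valid instance has success probability at most $0.05/0.99<0.1$.

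#### Rescaling

Take $x_0=0$, and replace $f_i(x)$ by $(\epsilon h/\epsilon_0)f_i(x/h)$, where $h=\epsilon L_0/(\epsilon_0L)$. Gradients and noise are multiplied by $\epsilon/\epsilon_0$. Every component becomes $L$-smooth, and the initial gap becomes at most $CH\epsilon^2/L$.

Choose $s=(\sigma\epsilon_0/\epsilon)^2$, and let $H$ be the largest even integer for which this bound on the gap is at most $\Delta$. For small enough $c_0$, we have $H\ge8$ and $H=\Omega(L\Delta/\epsilon^2)$. Consequently,

$$Q_1\ge\frac{Hb}8=\Omega\left(\frac{L\Delta}{\epsilon^2}\left(\sqrt n+\sqrt{\frac{n\sigma}\epsilon}+\frac{\sigma^2}{\epsilon^2}\right)\right).$$

#### The term $n\ln n$

In dimension one, with $x_0=0$ and exact gradients, let

$$f_i(x)=\frac L2x^2+\big(u+M(\eta_i-\bar\eta)\big)x,$$

where $u$ is uniform on $\{\pm2\epsilon\}$, the $\eta_i$'s are independent standard normals, and $\bar\eta$ is their average. Then $F(x)=Lx^2/2+ux$, and the initial gap is $2\epsilon^2/L\le\Delta$. No point is $\epsilon$-stationary for both signs of $u$.

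By the coupon collector bound, there is an absolute constant $c_2>0$ such that $c_2n\ln n$ or fewer visits miss some index with probability at least $0.9$. Condition on such a sequence of indices. Given $u$, the linear coefficients of the visited components are Gaussian, with mean $u\mathbf 1$ and nonsingular covariance $M^2(I-\mathbf 1\mathbf 1^T/n)$. The total variation distance between their laws for the two signs tends to zero as $M\to\infty$. For large $M$, the success probability is therefore below $0.6$.

This argument applies to any $K$. Taking the larger of the two lower bounds proves Theorem 3. $\blacksquare$

### A.7 Proof of Theorem 4

The term $n\ln n$ was established above. For the other terms, delete the masks from (10), so that all components equal $F$. The bound $b/s$ in Lemma 2 does not use the masks. The same proof, with $b=\max\{1,\lfloor c_1s\rfloor\}$, thus gives the following statement.

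(S) *If $\epsilon^2\le c_0L\Delta$, an algorithm needs $\Omega(L\Delta\epsilon^{-2}(1+\sigma^2/\epsilon^2))$ stochastic gradients of $F$ to succeed with probability above $0.1$ on all these instances.*

A visit provides at most two such gradients. This gives the term $L\Delta\sigma^2/\epsilon^4$.

It remains to obtain the term $\sqrt nL\Delta/\epsilon^2$. If $\epsilon^2>c_0L\Delta/\sqrt n$, it is $O(n)$ and is already covered. Otherwise, apply (S) with $\sigma=0$ and smoothness $L/\sqrt n$. This gives a family of functions $F$ on which some number $Q_0=\Omega(L\Delta/(\sqrt n\epsilon^2))$ of gradients allows a worst-case success probability of at most $0.1$.

Set $f_1=nF$ and $f_i=0$ for $i>1$, which satisfies Assumption 1. In $Q$ visits, the expected number of gradients of $F$ obtained is at most $2Q/n$. If $Q\le nQ_0/20$, this number exceeds $Q_0$ with probability at most $0.1$. On some instance, the success probability is then at most $0.2$. Hence, $Q_2>nQ_0/20=\Omega(\sqrt nL\Delta/\epsilon^2)$. $\blacksquare$
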